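\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\DDD}{\textsc{D$^3$sync}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\one}{\mathbf{1}}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}

\begin{document}
\title{Sharp Convergence Time of\\ Discrete Dithered Desynchronization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Discrete Dithered Desynchronization (\DDD) algorithm of Ashkiani and Scaglione divides a frame of $L$ slots among $N$ fully connected nodes. They bounded its expected convergence time by $O((L-N)^2N^4/(1-\alpha))$ interactions, where $\alpha\in(0,1)$ is the inertia of the update.

We work in the same error-free model, with $L\ge N+2$ and $N$ above an absolute constant. We prove that the worst-case expected time is $\tau\,(\ln\frac{L-N+1}{d+1}+O(1))$, uniformly in $L$ and $\alpha$. Here $d$ is the distance from $L$ to the nearest multiple of $N$, and $\tau\sim\frac{(1+\alpha)N^3}{4\pi^2(1-\alpha)}$. We also determine this time up to absolute constant factors for every such $L$. When $L\ge2N$ and $d\to\infty$, we identify it up to $o(\tau)$.
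\end{abstract}

\begin{IEEEkeywords}
Desynchronization, decentralized scheduling, quantized consensus, convergence time.
\end{IEEEkeywords}

\section{Introduction}
Nodes that share a channel without a coordinator can build a Time Division Multiple Access (TDMA) schedule by spreading their periodic firing times evenly over a frame. The \textsc{Desync} algorithm \cite{desync} does this in continuous time, with a rule modeled on pulse coupled oscillators. Its speed has been studied through stochastic estimates \cite{bda} and, after a small modification, through gradient descent \cite{dmsa}. These analyses treat real-valued phases and stop at a prescribed accuracy.

For slotted frames, Ashkiani and Scaglione \cite{as} proposed \DDD, which rounds each update with a random dither. They proved that it reaches a fair schedule almost surely. Following \cite{kbs}, they multiplied the number of possible decreases of a quadratic potential by the waiting time for one decrease. For $N$ nodes, $L$ slots and inertia $\alpha$, this gives
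\begin{equation}\label{eq:old}
O\Big(\frac{1+\alpha}{1-\alpha}\,(L-N)^2N^4\Big)
\end{equation}
expected interactions. Their simulations suggest that \eqref{eq:old} is far from tight. We know of no later improvement for this algorithm.

More is known about related processes. For quantized consensus with randomly chosen edges and a bounded range of initial values, the results of \cite{shang,eb} give $O(N^3\log N)$ steps on a ring. In discrete load balancing, matched nodes average their loads with random rounding, which corresponds to the limit $\alpha=0$. There, Berenbrink et al.\ \cite{ber}, improving on \cite{ss}, reach a gap of three between the largest and smallest load within a constant factor of the spectral time bound. A fair schedule, however, requires a gap of at most one. The removal of the last surpluses and deficits resembles two-type annihilation, for which extinction times on complete graphs and expanders were found in \cite{hk1,hk2}.

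The aim of this paper is to replace \eqref{eq:old} by matching upper and lower bounds. Let $d$ be the distance from $L$ to the nearest multiple of $N$, and let $\tau$ be the relaxation time of the unquantized algorithm. In the error-free model of \cite{as}, for $L\ge N+2$ and $N$ above an absolute constant, we show that the worst-case expected time is
\[
\tau\Big(\ln\frac{L-N+1}{d+1}+O(1)\Big).
\]
We also find its order for all these $L$, and we compute the $O(1)$ term when $L\ge2N$ and $d\to\infty$. For instance, with $\alpha$ fixed, \eqref{eq:old} is $O(N^6)$ both at $L=2N$ and at $L=\lfloor5N/2\rfloor$. The true orders are $N^3\ln N$ and $N^3$.

The starting observation is that two copies of \DDD\ driven by the same dithers differ by a sum of voter models. We combine it with several known ideas. Monotone coupling and comparison with independent particles are standard for particle systems \cite{liggett}. Height functions and second-moment lower bounds were used for mixing times by Wilson \cite{wilson}. The heat kernel bound follows the method of Nash \cite{dsc}. Measuring the distance to monotone sequences level by level, through violating pairs, comes from property testing \cite{spot,bry}.

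Section \ref{sec:alg} recalls the algorithm. Section \ref{sec:cons} develops the estimates for its consensus form, and Section \ref{sec:time} states the theorems. Section \ref{sec:ex} evaluates them on examples, and Section \ref{sec:concl} concludes. The longer proofs are in the appendices.

\section{The \DDD\ Algorithm}\label{sec:alg}
We measure the frame in slots and list the $N\ge3$ nodes in firing order, with indices modulo $N$. Let $q_i\ge1$ be the number of slots between nodes $i-1$ and $i$, so that $\sum_iq_i=L$. As in \cite{as}, each node knows its exact distance to its two time-neighbors, and firings are detected without error.

An updating node moves a fraction $1-\alpha$ of the way to the midpoint of its neighbors, and then rounds with a uniform dither. Put $\rho=(1-\alpha)/2\in(0,\frac12)$. An \emph{interaction} on the edge $(i,i+1)$ of the ring is
\begin{equation}\label{eq:rule}
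\begin{gathered}
q_i'=q_i+\phi,\qquad q_{i+1}'=q_{i+1}-\phi,\\
\phi=\lfloor\rho(q_{i+1}-q_i)+U\rfloor,
\end{gathered}
\end{equation}
where $U$ is a fresh uniform variable on $[0,1)$. The active edge advances by one position after each interaction. This is the equivalent consensus problem of \cite[Sec.~III]{as}. The law of \eqref{eq:rule} is symmetric in the two endpoints, so we may label the ring so that interaction $n$ uses the edge $(n,n+1)$. A \emph{round} consists of $N$ interactions.

\begin{definition}
A \emph{TDM state} satisfies $\lfloor L/N\rfloor\le q_i\le\lceil L/N\rceil$ for all $i$. Let $T$ be the number of interactions until a TDM state is reached, and let $T_{\max}$ be the maximum of $\E T$ over initial states. With $M=L-N$, a \emph{packed state} is one of the form $\one+Me_j$. In it, the nodes fire in consecutive slots.
\end{definition}

If $M\le1$, every state is a TDM state, so we assume $M\ge2$. Define
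\begin{gather*}
r_-=L-N\lfloor L/N\rfloor,\qquad r_+=N\lceil L/N\rceil-L,\\
d=\min(r_-,r_+),\qquad \Lambda=\ln\frac{M+1}{d+1}\ge0 .
\end{gather*}

We apply \eqref{eq:rule} to arbitrary integer vectors $x$ and write $x(n)$ for the state after $n$ interactions. Its law commutes with adding a constant integer vector and with changing sign. Hence the two vectors
\begin{equation}\label{eq:sides}
\underline x=q-\lfloor L/N\rfloor\one,\qquad \overline x=\lceil L/N\rceil\one-q
\end{equation}
each evolve in law by \eqref{eq:rule}. Their sums are $r_-$ and $r_+$. The state $q$ is a TDM state exactly when both are nonnegative. If $x$ is either of them and $r$ is its sum, then
\begin{equation}\label{eq:init}
\|x\|_1\le2M+r .
\end{equation}

The letters $c,C$ denote positive absolute constants that may change between occurrences, and $N_0$ is a sufficiently large absolute constant. A subscript on $C$ or $O$ shows any further dependence. We write $a\asymp b$ for $ca\le b\le Ca$. Inequalities between vectors, and the symbols $x^+$, $x^-$, $|x|$, are understood entrywise. For an interval $I\subset\mathbb Z$, we write $x[I]=\sum_{i\in I}x_i$, with $x$ extended periodically. By rotating the ring, every estimate below also applies to the process restarted at a later time.

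\section{Analysis of the Consensus Problem}\label{sec:cons}
The rounding is unbiased, so $\E x(n)=P_nx$, where
\[
P_n=E_n\cdots E_1,\quad E_i=I-\rho(e_i-e_{i+1})(e_i-e_{i+1})^{\mathsf T}.
\]
These matrices are doubly stochastic. Define the \emph{relaxation time} $\tau$ by requiring $e^{-N/\tau}$ to be the spectral radius of $P_N$ on zero-sum vectors. Also set
\begin{gather*}
\tau_0=\frac{(1-\rho)N^3}{4\pi^2\rho}=\frac{(1+\alpha)N^3}{4\pi^2(1-\alpha)},\\
\chi(n)=(1+\rho n/N)^{-1/2},\\
\vartheta_s(\varphi)=1+2\sum_{k\ge1}e^{-k^2s}\cos k\varphi .
\end{gather*}

\begin{lemma}\label{lem:mean}
The mean dynamics have the following properties.
\begin{enumerate}
\item For all $N\ge3$, $|P_n(i,j)-1/N|\le C\chi(n)$.
\item For $N\ge N_0$, we have $\tau=(1+O(1/N))\tau_0$ and
\begin{align*}
|NP_n(i,j)-1|&\le Ce^{-n/\tau}&&(n\ge\tau),\\
\textstyle\sum_i|P_n(i,j)-1/N|&\ge\tfrac12e^{-n/\tau}&&(n\ge0).
\end{align*}
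\item Fix $s_0>0$. There are real numbers $\varphi_n$, independent of $i,j$, such that as $N\to\infty$,
\[
NP_n(i,j)=\vartheta_s\big(2\pi(i-j)/N+\varphi_n\big)+o(e^{-s}),
\]
uniformly in $\alpha,i,j$ and $s=n/\tau\ge s_0$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix \ref{app:mean}.\end{proof}

By part 2 and double stochasticity, for $N\ge N_0$, zero-sum $y$ and every $n\ge0$,
\begin{equation}\label{eq:contr}
\begin{aligned}
\|P_ny\|_1&\le Ce^{-n/\tau}\|y\|_1,\\
\|P_n^{\mathsf T}y\|_\infty&\le Ce^{-n/\tau}\|y\|_\infty .
\end{aligned}
\end{equation}

From now on, trajectories from different initial vectors use the same dithers.

\begin{lemma}\label{lem:mono}
The quantities $\max_ix_i(n)$, $-\min_ix_i(n)$ and $\|x(n)^\pm\|_1$ never increase. If $x\le\tilde x$, then $x(n)\le\tilde x(n)$ for all $n$. Moreover, $\E|x(n)|\le P_n|x|$.
\end{lemma}
\begin{proof}
The two new values are
\[
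\lfloor(1-\rho)x_i+\rho x_{i+1}+U\rfloor,\quad\lceil\rho x_i+(1-\rho)x_{i+1}-U\rceil .
\]
They are nondecreasing in $x$, lie between the old values, and have the same sum as the old values. This gives the first two claims. For the third, sandwich $x(n)$ between the trajectories from $-x^-$ and $x^+$. These keep their signs and have means $-P_nx^-$ and $P_nx^+$.
\end{proof}

In particular, a TDM state can only be followed by TDM states, as shown in \cite{as}. For a real zero-sum vector $y$, define the norm
\[
\|y\|_*=\min_{a\in\mathbb R}\sum_{i=1}^N|y_1+\dots+y_i-a|\le N\|y\|_1 .
\]
Thus $\|q-\tilde q\|_*$ is the total distance that the counters must move to turn $q$ into $\tilde q$. The next lemma says that each unit of this distance is forgotten quickly.

\begin{lemma}\label{lem:coal}
There is an absolute $c_0>0$ such that, with $\delta(n)=\chi(n)e^{-c_0n/\tau_0}$, all integer vectors $x,\tilde x$ with equal sums satisfy
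\[
\E\|x(n)-\tilde x(n)\|_1\le C\delta(n)\|x-\tilde x\|_* .
\]
Also, $\|P_ny\|_1\le C\delta(n)\|y\|_*$ for real zero-sum $y$.
\end{lemma}
\begin{proof}See Appendix \ref{app:coal}.\end{proof}

We will often use the bound
\begin{equation}\label{eq:delta}
N\delta(n)\le C(\tau_0/n)^{1/2}e^{-c_0n/\tau_0}.
\end{equation}

The rounding noise can be compared with that of independent particles, one for each unit of surplus or deficit.

\begin{lemma}\label{lem:exp}
For every integer vector $x$, interval $I\subset\mathbb Z$ and $|\theta|\le1$,
\[
\ln\E e^{\theta x(n)[I]}\le\theta\,(P_nx)[I]+\theta^2(P_n|x|)[I].
\]
For every real $f$, $\Var(f\cdot x(n))\le2\|f\|_\infty^2\|x\|_1$.
\end{lemma}
\begin{proof}See Appendix \ref{app:exp}.\end{proof}

Combining the last two lemmas shows that the quantized state decays at the exact rate of its mean.

\begin{lemma}\label{lem:decay}
Let $N\ge N_0$, let $x$ be an integer vector with sum $r$, and put $b(n)=\|x\|_1e^{-n/\tau}+|r|+1$. Then, for every real $f$,
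\[
\E\|x(n)\|_1\le Cb(n),\quad\Var(f\cdot x(n))\le C\|f\|_\infty^2b(n).
\]
\end{lemma}
\begin{proof}See Appendix \ref{app:decay}.\end{proof}

It remains to remove the last negative entries. A union bound over them would cost a logarithmic factor. Instead, we measure the deficits on windows of all lengths:
\[
V_m(x)=\sum_{i=1}^N(x_{i+1}+\dots+x_{i+m})^- .
\]

\begin{lemma}\label{lem:clean}
Let $x$ be an integer vector with sum $r\ge1$, and let $p=\Pr\{x(n_0+2n)\not\ge0\}$.
\begin{enumerate}
\item If $R,\beta>0$ and $\E V_m(x(n'))\le Rme^{-\beta m}$ for all $m\ge1$ and $n'\ge n_0$, then $p\le CR(\delta(n)/\beta)^{3/2}$.
\item If $P_{n_0}x\ge(\gamma r/N)\one$ and $P_{n_0}|x|\le(Br/N)\one$, where $0<\gamma\le1\le B$, then
\[
p\le CB^{5/2}\gamma^{-4}r^{-1/2}(N\delta(n))^{3/2}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix \ref{app:clean}.\end{proof}

\section{Analysis of the Convergence Time}\label{sec:time}
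The argument has two stages. Lemma \ref{lem:decay} reduces the initial imbalance, of order $M$, to order $d+1$ in time $\tau\Lambda$. Lemmas \ref{lem:coal} and \ref{lem:clean} then finish in time $O(\tau)$. This gives the main result.

\begin{theorem}\label{thm:main}
Let $N\ge N_0$, $L\ge N+2$, $\alpha\in(0,1)$ and $s\ge0$. From every initial state,
\begin{equation}\label{eq:up}
\Pr\{T>\tau(\Lambda+s)\}\le Ce^{-cs}.
\end{equation}
From every packed state,
\begin{equation}\label{eq:low}
\Pr\{T\le\tau(\Lambda-s)\}\le Ce^{-s}.
\end{equation}
Consequently,
\[
\Big|T_{\max}-\tau\ln\frac{L-N+1}{d+1}\Big|\le C\tau,
\]
where $\tau=(1+O(1/N))\frac{(1+\alpha)N^3}{4\pi^2(1-\alpha)}$.
\end{theorem}
\begin{proof}See Appendix \ref{app:main}.\end{proof}

When $\Lambda$ is bounded, Theorem \ref{thm:main} gives only an upper bound. The next theorem gives the correct order there as well.

\begin{theorem}\label{thm:order}
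For $N\ge N_0$, $L\ge N+2$ and $\alpha\in(0,1)$,
\[
T_{\max}\asymp\frac{N\min(L-N,N)^2}{1-\alpha}\,(1+\Lambda).
\]
The upper bound holds for every $N\ge3$.
\end{theorem}
\begin{proof}See Appendix \ref{app:order}.\end{proof}

We now identify the error term of Theorem \ref{thm:main}. Define the decreasing functions
\[
\psi_+(s)=2\sum_{k\ge1}e^{-k^2s},\quad\psi_-(s)=2\sum_{k\ge1}(-1)^{k-1}e^{-k^2s}.
\]
For $L\ge2N$ and $d\ge1$, let $s_\pm$ solve $\psi_\pm(s_\pm)=r_\pm/M$, and put $s_*=\max(s_+,s_-)$. This is the time at which the heat equation on the circle, started from a packed state, first fits between $\lfloor L/N\rfloor$ and $\lceil L/N\rceil$.

\begin{theorem}\label{thm:fine}
Consider any sequence of parameters $(N,L,\alpha)$ with $L\ge2N$ and $d\to\infty$. Then
\[
T_{\max}=\tau\,(s_*+o(1)),
\]
and $\E|T/\tau-s_*|\to0$ from packed states. If also $M/d\to\infty$, then $s_*=\ln(2M/d)+o(1)$.
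\end{theorem}
\begin{proof}See Appendix \ref{app:fine}.\end{proof}

If $L\ge2N$, $N\to\infty$ and $d$ stays bounded, then $\Lambda\to\infty$. Theorems \ref{thm:main} and \ref{thm:fine} therefore determine $T_{\max}$ up to a factor $1+o(1)$ whenever $L\ge2N$ and $N\to\infty$. In that regime, $T/T_{\max}\to1$ in probability from packed states.

\section{Examples}\label{sec:ex}
The following table evaluates the theorems for fixed $\alpha$ and $N\to\infty$.
\begin{center}\small
\begin{tabular}{lll}
\hline
$L$ & Bound \eqref{eq:old} & $T_{\max}$\\
\hline
$N+2$ & $O(N^4)$ & $\Theta(N)$\\
$N+\lfloor\sqrt N\rfloor$ & $O(N^5)$ & $\Theta(N^2)$\\
$2N$ & $O(N^6)$ & $\tau_0(\ln N+O(1))$\\
$2N+\lfloor\sqrt N\rfloor$ & $O(N^6)$ & $\tau_0(\frac12\ln N+\ln2+o(1))$\\
$\lfloor5N/2\rfloor$ & $O(N^6)$ & $\tau_0(s_*+o(1))$, $s_*\approx1.80$\\
$N^2$ & $O(N^8)$ & $\tau_0(2\ln N+O(1))$\\
\hline
\end{tabular}
\end{center}
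The three middle rows with $L\asymp N$ and $L\ge2N$ show that lengthening the frame can speed up convergence. When $N$ divides $L$, every deficit must be cancelled by a surplus, with none to spare. Moving $L$ halfway to the next multiple removes the resulting factor $\ln N$.

\section{Conclusion}\label{sec:concl}
For large error-free networks, we determined the worst-case convergence time of \DDD\ up to constant factors for every frame length, and asymptotically when $L\ge2N$. We did not compute $N_0$ or the other absolute constants. The limiting law of $T/\tau-\Lambda$ for bounded $d$ remains open, as does the leading constant when $L<2N$ and $\Lambda$ is bounded.

\appendices
\section{Proof of Lemma \ref{lem:mean}}\label{app:mean}
\emph{Energy.} Write $(\nabla x)_i=x_{i+1}-x_i$. Apply $E_1,\dots,E_N$ once each, in any order, to a complex vector $x$, and call the result $x'$. Let $g_i$ be the difference across the edge $(i,i+1)$ just before it is used. That step lowers the squared norm by $2\rho(1-\rho)|g_i|^2\ge\rho|g_i|^2$ and moves each endpoint by $\rho|g_i|$. Hence $|(\nabla x)_i|\le|g_i|+\rho|g_{i-1}|+\rho|g_{i+1}|$. So $\|\nabla x\|_2\le2\|g\|_2$, and
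\begin{equation}\label{eq:energy}
\|x'\|_2^2\le\|x\|_2^2-\tfrac\rho4\|\nabla x\|_2^2 .
\end{equation}

\emph{Part 1.} A nonzero real zero-sum $x$ takes both signs. Summing the increments of $x_i|x_i|$ gives $\|x\|_\infty^2\le2\|x\|_2\|\nabla x\|_2$. With $\|x\|_2^2\le\|x\|_1\|x\|_\infty$, we get
\[
\|x\|_2^6\le4\|x\|_1^4\|\nabla x\|_2^2 .
\]
Start from $e_j-\one/N$, whose $\ell^1$ norm stays at most $2$. By \eqref{eq:energy}, its squared $\ell^2$ norm $y_m$ after $m$ rounds satisfies $y_{m+1}\le y_m-c\rho y_m^3$. Hence $y_m^{-2}\ge1+c\rho m$.

Let $\Pi_0=\one\one^{\mathsf T}/N$. We have shown that the columns of $P_n-\Pi_0$ have squared norm at most $C\chi(n)$. The same holds for its rows, since \eqref{eq:energy} allows any order. Splitting the product $P_n$ into two halves and applying Cauchy--Schwarz proves part 1.

\emph{Slow modes.} Let $(\Sigma x)_j=x_{j+1}$ and $A=\Sigma E_1$. Then $P_n=\Sigma^{-n}A^n$ and
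\[
Ax=(\rho x_1+(1-\rho)x_2,\,x_3,\dots,x_N,\,(1-\rho)x_1+\rho x_2).
\]
Suppose that $z\notin\{0,\rho\}$ solves
\begin{equation}\label{eq:char}
z^N-1=\frac{\rho(z-1)^2}{z-\rho}.
\end{equation}
Equivalently, $z^{N-1}(z-\rho)=\alpha+\rho z$. Direct substitution shows that $A$ has right and left eigenvectors $u,f$ for $z$, given by $u_j=z^j$ and $f_j=z^{-j}$ for $2\le j\le N$, and
\[
u_1=\frac{(1-\rho)z^2}{z-\rho},\qquad f_1=\frac{(1-\rho)z^{-N}}{z-\rho}.
\]

Fix $K\ge2$, take $N$ large in terms of $K$, and let $\omega=e^{2\pi\mathrm i/N}$. For $1\le k\le K$, substitute $z=\omega^ke^{-k^2v/\tau_0}$ with $|v-1|\le\frac12$. After division by $-k^2N/\tau_0$, the left side of \eqref{eq:char} is $v+O_K(N^{-2})$ and the right side is $1+O_K(1/N)$. Both are analytic in $v$, and the errors are uniform in $\rho$. Rouch\'e's theorem gives a root $v_k=1+O_K(1/N)$.

Call the corresponding eigenvalue $z_k$, and set $z_{-k}=\bar z_k$ and $z_0=1$. These eigenvalues are distinct. Their eigenvectors satisfy $u_j=\omega^{kj}+O_K(1/N)$ and $f_j=\omega^{-kj}+O_K(1/N)$. So the projections $\Pi_k=uf^{\mathsf T}/(f^{\mathsf T}u)$ commute with $A$, annihilate one another, and have entries
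\[
\Pi_k(i,j)=N^{-1}\big(\omega^{k(i-j)}+O_K(1/N)\big).
\]

\emph{Remaining modes.} The projection $\Pi=I-\sum_{|k|\le K}\Pi_k$ is within $O_K(1/N)$, in operator norm, of the orthogonal projection onto the Fourier modes with $|k|>K$. Thus $\|\Pi\|\le2$, and $\|\nabla x\|_2\ge c(K/N)\|x\|_2$ on its range. This range is invariant under $A$, and $A^N=P_N$. So \eqref{eq:energy} gives $\|A^n\Pi\|\le Ce^{-cK^2n/\tau_0}$.

With $a=\lfloor n/3\rfloor$, write
\[
A^n\Pi=(A^a-\Pi_0)\,A^{n-2a}\Pi\,(A^a-\Pi_0).
\]
The row and column bounds above show that its entries are at most $C\chi(n)e^{-cK^2n/\tau_0}$ in modulus. Since $P_n(i,j)=A^n(i-n,j)$, we obtain
\begin{align}
NP_n(i,j)&=1+2\,\mathrm{Re}\sum_{k=1}^K\big(\omega^{k(i-j)}+O_K(\tfrac1N)\big)e^{-k^2v_kn/\tau_0}\nonumber\\
&\quad+O\big((\tau_0/n)^{1/2}e^{-cK^2n/\tau_0}\big).\label{eq:expand}
\end{align}

\emph{Part 2.} Choose $K$ to be an absolute constant with $cK^2\ge2$. For $N\ge N_0$, the largest eigenvalues of $A$ on zero-sum vectors, in modulus, are then $z_{\pm1}$. Hence $1/\tau=\mathrm{Re}\,v_1/\tau_0$, and \eqref{eq:expand} gives the upper bound. The left eigenvector for $z_1$ satisfies $f^{\mathsf T}A^n(e_j-\one/N)=z_1^nf_j$, and all its entries have modulus $1+O(1/N)$. This gives the lower bound.

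\emph{Part 3.} Put $\varphi_n=-n\,\mathrm{Im}\,v_1/\tau_0=O(s/N)$. Then $e^{-v_1n/\tau_0}=e^{-s+\mathrm i\varphi_n}$. For $2\le k\le K$, the difference between $e^{-k^2v_kn/\tau_0}$ and $e^{-k^2s+\mathrm ik\varphi_n}$ is $O_K(se^{-3s}/N)$. So \eqref{eq:expand} differs from the claimed theta function by
\[
O_K(e^{-s}/N)+O(s^{-1/2}e^{-cK^2s}).
\]
Let $N\to\infty$ and then $K\to\infty$.

\section{Proof of Lemma \ref{lem:coal}}\label{app:coal}
A \emph{height function} of $x$ is a map $h:\mathbb Z\to\mathbb Z$ with $h_i-h_{i-1}=x_i$. Interaction $n$ replaces $h_i$, for all $i\equiv n$, by
\begin{equation}\label{eq:height}
\lfloor\rho h_{i-1}+\alpha h_i+\rho h_{i+1}+U\rfloor .
\end{equation}
For integer vectors, the minimum defining $\|\cdot\|_*$ is attained at an integer. So a height function of $\tilde x$ can be turned into one of $x$ by $\|x-\tilde x\|_*$ unit changes, each on a single residue class. By the triangle inequality, it suffices to treat the case where $\eta=h-\tilde h$ is initially the indicator of one site of the ring.

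The map \eqref{eq:height} is monotone and commutes with adding $1$. Hence $\eta$ stays $\{0,1\}$-valued. Given the past, the updated value $\eta_i'$ equals $1$ with probability
\[
\pi=\rho\eta_{i-1}+\alpha\eta_i+\rho\eta_{i+1}.
\]
This is a voter model. A site can only change to the value of a neighbor. So exactly two adjacent pairs disagree until the time $\zeta$ at which $\eta$ becomes constant, and $\eta$ stays constant afterwards. Therefore
\[
\E\|x(n)-\tilde x(n)\|_1=2\Pr\{\zeta>n\}.
\]

Define
\[
S_n=\sum_{j=1}^N\eta_j(n)+\frac\rho{1-\rho}\big(\eta_n(n)-\eta_{n+1}(n)\big)\in[0,N].
\]
With $i=n+1$, one has $S_{n+1}-S_n=(\eta_i'-\pi)/(1-\rho)$. So $S$ is a martingale with $S_0\le2$ and increments of size at most $2$. If $\eta_{i-1}\ne\eta_{i+1}$, then $\pi\in\{\rho,1-\rho\}$, and the conditional variance of the increment is at least $\rho$.

Every round completed before $\zeta$ contains such an interaction. Suppose that one does not. Any change during that round would make $\eta$ constant, so no change occurs. Then $\eta_{i-1}=\eta_{i+1}$ for all $i$. This forces all $N\ge3$ adjacent pairs to disagree, a contradiction.

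Stop $S$ when it first exceeds a level $H\ge2$. This happens with probability at most $2/H$, and the stopped martingale has second moment at most $2(H+2)$. Applying Markov's inequality to the sum of its conditional variances gives
\[
\Pr\{\zeta>mN\}\le\frac2H+\frac{2(H+2)}{\rho m}.
\]
Taking $H=\sqrt{\rho m}$ when $\rho m\ge4$ shows that $\Pr\{\zeta>n\}\le C\chi(n)$.

From any configuration with two disagreeing pairs, the bound $S\le N$ similarly gives $\Pr\{\zeta>mN\}\le N^2/(\rho m)$. So each block of $C\tau_0$ interactions is survived with conditional probability at most $\frac12$. Use the first estimate up to time $n/2$ and the second afterwards. This yields $\Pr\{\zeta>n\}\le C\delta(n)$.

Finally, take $x=e_i-e_{i+1}$ and $\tilde x=0$. Jensen's inequality gives $\|P_n(e_i-e_{i+1})\|_1\le C\delta(n)$. The last claim follows by writing $y=\sum_i(y_1+\dots+y_i-a)(e_i-e_{i+1})$.

\section{Proof of Lemma \ref{lem:exp}}\label{app:exp}
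For positive vectors $u,w$ with $u_jw_j\ge1$ for all $j$, let
\[
G_{u,w}(x)=\prod_ju_j^{x_j^+}w_j^{x_j^-}.
\]
This function is convex, since its logarithm is $\sum_j\max(x_j\ln u_j,-x_j\ln w_j)$.

Consider one interaction $x\to x'$ on the edge $(i,i+1)$. For comparison, place $x_j^+$ positive and $x_j^-$ negative particles at each site $j$. Let each particle at an endpoint cross the edge independently with probability $\rho$. Call the resulting counts $X$ and $Y$.

The net signed flow is an integer variable with the same mean as $\phi$ in \eqref{eq:rule}, and $\phi$ is supported on two consecutive integers. At every integer, a convex function lies on or above the line through its values at those two integers. Hence
\begin{align*}
\E G_{u,w}(x')&\le\E G_{u,w}(X-Y)\\
&\le\E\prod_ju_j^{X_j}w_j^{Y_j}=G_{E_iu,E_iw}(x),
\end{align*}
where the second inequality uses $u_jw_j\ge1$. By Cauchy--Schwarz, $(E_iu)_j(E_iw)_j\ge1$. So we can iterate, and
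\[
\E G_{u,w}(x(n))\le G_{P_n^{\mathsf T}u,P_n^{\mathsf T}w}(x).
\]

Take $u_j=e^{f_j}$ and $w_j=e^{-f_j}$, with $\|f\|_\infty\le1$. Using $\ln t\le t-1$, and $e^t-1\le t+t^2$ for $|t|\le1$, we get
\[
\ln\E e^{f\cdot x(n)}\le f\cdot P_nx+\sum_jf_j^2(P_n|x|)_j .
\]
This proves the first claim for $|I|\le N$. For a longer interval, each full turn of the ring contributes the conserved sum, so the claim still holds. For the variance bound, replace $f$ by $\theta f$ and compare second-order terms as $\theta\to0$.

\section{Proof of Lemma \ref{lem:decay}}\label{app:decay}
Choose a multiple $t$ of $N$ in $[\tau,2\tau]$. Put $P=P_t$ and $\lambda=e^{-t/\tau}\in[e^{-2},e^{-1}]$. Note that $\delta(t)\le C/N$. For zero-sum $y$ and $k\ge1$, \eqref{eq:contr} and Lemma \ref{lem:coal} give
\[
\|P^ky\|_*\le N\|P^{k-1}Py\|_1\le C\lambda^k\|y\|_* .
\]

First suppose that $r=0$. Let $a_j=\E\|x(jt)\|_1$ and $\xi_j=x(jt)-Px((j-1)t)$. By Lemma \ref{lem:exp}, each partial sum of the entries of $\xi_j$ has second moment at most $2a_{j-1}$. Hence $\E\|\xi_j\|_*\le N\sqrt{2a_{j-1}}$. Since $x(jt)=P^jx+\sum_{i=1}^jP^{j-i}\xi_i$, it follows that
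\[
\E\|x(jt)\|_*\le CNw_j,\quad w_j=\lambda^ja_0+\sum_{i=1}^j\lambda^{j-i}\sqrt{a_{i-1}} .
\]

Lemma \ref{lem:coal}, applied at time $jt$ with $\tilde x=0$, now gives $a_{j+1}\le Cw_j\le Cw_{j+1}/\lambda$. Also $a_0=w_0$. So $a_j\le Cw_j$ for all $j$, and
\[
w_{j+1}=\lambda w_j+\sqrt{a_j}\le\big(\sqrt{\lambda w_j}+C\big)^2 .
\]
Taking square roots and iterating gives $\sqrt{w_j}\le\lambda^{j/2}\sqrt{a_0}+C$. Thus $a_j\le C(\lambda^ja_0+1)$. Intermediate times are covered because $\|x(n)\|_1$ never increases.

For general $r$, the zero-sum vector $\tilde x=x-re_1$ is ordered with $x$. By Lemma \ref{lem:mono}, $\|x(n)-\tilde x(n)\|_1=|r|$ for all $n$. This proves the first bound.

For the variance, we may take $f$ to be zero-sum, because the sum of $x(n)$ is conserved. Cut $[0,n]$ at the multiples of $t$, and consider the Doob martingale of $f\cdot x(n)$ at the cut points. At the end of a block $[m',m]$, it equals $g\cdot x(m)$ for a deterministic $g$. By \eqref{eq:contr}, $\|g\|_\infty\le Ce^{-(n-m)/\tau}\|f\|_\infty$. By Lemma \ref{lem:exp}, the increment over this block has variance at most
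\[
Ce^{-2(n-m)/\tau}\|f\|_\infty^2\,b(m')\le Ce^{-(n-m)/\tau}\|f\|_\infty^2\,b(n).
\]
Summing over the blocks completes the proof.

\section{Proof of Lemma \ref{lem:clean}}\label{app:clean}
\emph{Rearrangement.} We first show that there is an integer vector $\tilde x\ge0$ with sum $r$ and
\begin{equation}\label{eq:rearr}
\|x-\tilde x\|_*\le4\sum_{m\ge1}V_m(x)/m .
\end{equation}
Let $h$ be a height function of $x$, so that $h_{i+N}=h_i+r$. At level $k\in\mathbb Z$, call $i\in\mathbb Z$ \emph{high} if $h_i\ge k$ and \emph{low} otherwise. The quantity
\[
\#\{\text{high }i<l\}-\#\{\text{low }i\ge l\}
\]
is finite because $r\ge1$, and it increases by one with $l$. So it vanishes at a unique $l=l_k$. Let $\nu_k$ be the common value of the two counts there.

The sequence $l_k$ is nondecreasing, and $l_{k+r}=l_k+N$. Hence $\tilde h_i=\max\{k:l_k\le i\}$ is a height function of some $\tilde x\ge0$ with sum $r$. Counting the pairs $(i,k)$ modulo the translation by $(N,r)$ gives
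\[
\sum_{i=1}^N|h_i-\tilde h_i|=2\sum_{k=1}^r\nu_k .
\]

At level $k$, call a pair $i<j$ \emph{violating} if $i$ is high and $j$ is low, and give it weight $1/(j-i)$. Every point strictly between $i$ and $j$ forms a violating pair with one of them, of weight at least $1/(j-i)$. So the violating pairs that contain $i$ or $j$ have total weight at least $1$.

Match the $\nu_k$ high points below $l_k$ with the $\nu_k$ low points from $l_k$ onwards. Any violating pair meets at most two matched pairs. Thus $\nu_k$ is at most twice the total weight at level $k$. The number of violating pairs of length $m$ over the levels $1,\dots,r$ is
\[
\sum_{i=1}^N(h_i-h_{i+m})^+=V_m(x).
\]
This proves \eqref{eq:rearr}.

\emph{Part 1.} The trajectory from $\tilde x$ stays nonnegative. Applying \eqref{eq:rearr} and Lemma \ref{lem:coal} at any time $n'$ gives
\begin{equation}\label{eq:neg}
\E\|x(n'+n)^-\|_1\le C\delta(n)\sum_{m\ge1}\E V_m(x(n'))/m .
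\end{equation}
For $n'=n_0$, the right side is at most $R'=C\delta(n)R/\beta$. We always have $V_m(x)\le m\|x^-\|_1$. So
\[
\E V_m(x(n_0+n))/m\le\min(R',Re^{-\beta m})\le\sqrt{RR'}\,e^{-\beta m/2}.
\]
A second use of \eqref{eq:neg}, with $n'=n_0+n$, gives $p\le C\delta(n)\sqrt{RR'}/\beta$. This is the claim.

\emph{Part 2.} The two hypotheses persist for $n'\ge n_0$, because the matrices are stochastic. Put $u=r/N$, $\theta=\gamma/(2B)$ and $\beta=\gamma^2u/(4B)$. Let $Z=x(n')[I]$ for an interval $I$ of length $m$.

Lemma \ref{lem:exp} gives $\E Z^-\le\theta^{-1}\E e^{-\theta Z}\le\theta^{-1}e^{-\beta m}$, and Lemma \ref{lem:mono} gives $\E Z^-\le Bum$. Use the first bound when $um\ge1$. Use the second when $um<1$, in which case $\beta m<\frac14$. In both cases,
\[
\E Z^-\le(2B/\gamma)\,um\,e^{-\beta m}.
\]
Now apply part 1 with $R=2Br/\gamma$.

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
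\emph{Upper tail.} Let $x$ be either vector in \eqref{eq:sides}, with sum $r\ge d$, and let $n_1=\lceil\tau\Lambda\rceil$. By \eqref{eq:init} and Lemma \ref{lem:decay},
\[
\E\|x(n_1)\|_1\le C(r+1).
\]
Let $n\ge\tau$ be an integer.

If $r=0$, apply Lemma \ref{lem:coal} at time $n_1$ with $\tilde x=0$. By \eqref{eq:delta},
\[
\Pr\{x(n_1+n)\ne0\}\le CN\delta(n)\le Ce^{-cn/\tau}.
\]

If $r\ge1$, put $B=e^{c_0n/(3\tau_0)}$. Except with probability $C/B$, the vector $y=x(n_1)$ satisfies $\|y\|_1\le Br$. Restart from such a $y$, and take $n_0=\lceil\tau\ln(C_1B)\rceil$ with $C_1$ a large absolute constant. Part 2 of Lemma \ref{lem:mean} gives
\[
P_{n_0}y\ge\frac r{2N}\one,\qquad P_{n_0}|y|\le\frac{2Br}N\one .
\]
By part 2 of Lemma \ref{lem:clean} and \eqref{eq:delta},
\begin{align*}
\Pr\{x(n_1+n_0+2n)\not\ge0\}&\le C/B+CB^{5/2}e^{-3c_0n/(2\tau_0)}\\
&\le Ce^{-cn/\tau}.
\end{align*}
Here $n_0+2n\le Cn$, and nonnegativity persists once it is reached. A union bound over the two vectors in \eqref{eq:sides} proves \eqref{eq:up}.

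\emph{Lower tail.} We may assume that $\ln16\le s\le\Lambda$. Start from $\one+Me_j$, and let $x$ be a vector in \eqref{eq:sides} whose sum is $d$. Put $n=\lfloor\tau(\Lambda-s)\rfloor$ and $w=Me^{-n/\tau}$. Then $w\ge(d+1)e^s/2\ge8(d+1)$.

Let $f$ be the sign vector of $P_nx$. Part 2 of Lemma \ref{lem:mean} gives
\[
\E[f\cdot x(n)]=\|P_nx\|_1\ge w/2-d,
\]
and Lemma \ref{lem:decay} gives $\Var(f\cdot x(n))\le Cw$. If $T\le n$, then $x(n)\ge0$, so $f\cdot x(n)\le d$. This is at least $w/4$ below the mean. By Chebyshev's inequality, $\Pr\{T\le n\}\le C/w\le Ce^{-s}$.

Integrating the two tails gives the estimate for $T_{\max}$.

\section{Proof of Theorem \ref{thm:order}}\label{app:order}
\emph{Upper bound.} Suppose first that $3\le N<N_0$. Couple the process with one started in a TDM state. Lemma \ref{lem:coal} gives $\Pr\{T>n\}\le CNMe^{-c_0n/\tau_0}$. Hence $\E T\le C\rho^{-1}\ln(M+1)\le C\rho^{-1}(1+\Lambda)$. If $N\ge N_0$ and $M>N/2$, the bound follows from Theorem \ref{thm:main}.

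It remains to treat $M\le N/2$. Put $y=q-\one\ge0$ and $x=\one-y$. Then $x$ has sum $N-M\ge1$, and $q$ is a TDM state exactly when $x\ge0$. Let $n_0=\lceil C_1NM^2/\rho\rceil$, with $C_1$ a large absolute constant. Part 1 of Lemma \ref{lem:mean} gives $P_ny\le\frac34\one$ for $n\ge n_0$.

For such $n$ and an interval $I$ of length $m$, let $Y=y(n)[I]\ge0$ and $\mu=\E Y\le3m/4$. We have $(Y-m)^+\le6e^{-m/6}(e^{Y/6}-1)$. Lemma \ref{lem:exp} with $\theta=\frac16$ therefore gives
\[
\E(Y-m)^+\le6e^{-m/6}(e^{7\mu/36}-1)\le2\mu e^{-m/48}.
\]
The values of $\mu$ over the $N$ translates of $I$ add up to $mM$. So part 1 of Lemma \ref{lem:clean} applies with $R=2M$ and $\beta=1/48$. For large $C_1$, it gives
\[
\Pr\{T>3n_0\}\le CM\chi(n_0)^{3/2}\le\tfrac12 .
\]
This holds from every state. Restarting every $3n_0$ steps gives $\E T\le6n_0$.

\emph{Lower bound.} Put $M_0=\min(M,N)$. If $\Lambda$ exceeds a large absolute constant, Theorem \ref{thm:main} gives $T_{\max}\ge\tau\Lambda/2$, which suffices. So we only need to prove $T_{\max}\ge cNM_0^2/\rho$.

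Start from $\one+Me_j$ with $j=\lfloor N/2\rfloor$. Let $w=\lfloor M_0/8\rfloor$ and $I=[j-w,j+w]$. In a TDM state,
\[
(q-\one)[I]\le(2w+1)\lceil M/N\rceil\le3M/4 .
\]
At least $M/4$ of the mass of $q-\one$ then lies outside $I$. By Markov's inequality,
\[
\Pr\{T\le kN\}\le4\sum_{i\notin I}P_{kN}(i,j).
\]

The column $P_n(\cdot,j)$ is the law of a particle that starts at $j$ and, when it sits on the active edge, crosses it with probability $\rho$. Until it leaves $I$, its displacements in successive rounds can be coupled with independent copies of one variable. This variable equals $-1$ with probability $\rho$, and equals $l\ge0$ with probability $(1-\rho)^2\rho^l$. It has mean $0$ and variance $2\rho/(1-\rho)\le4\rho$. Kolmogorov's inequality yields
\[
\Pr\{T\le kN\}\le16\rho k/(w+1)^2 .
\]

Take $k=\lfloor(w+1)^2/(32\rho)\rfloor$. If $k\ge1$, then $\E T\ge kN/2\ge cNM_0^2/\rho$. If $k=0$, then $M_0^2/\rho\le C$. In that case it is enough that $T\ge j-1$, which holds because site $j$ is not touched earlier.

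\section{Proof of Theorem \ref{thm:fine}}\label{app:fine}
\emph{The theta function.} Jacobi's triple product identity states that $\vartheta_s(\varphi)$ equals
\[
\prod_{k\ge1}(1-e^{-2ks})\big(1+2e^{-(2k-1)s}\cos\varphi+e^{-(4k-2)s}\big).
\]
So $\vartheta_s$ has maximum $1+\psi_+(s)$, at $\varphi=0$, and minimum $1-\psi_-(s)$, at $\varphi=\pi$. It also follows that $\psi_-$, like $\psi_+$, is positive and strictly decreasing. Both are asymptotic to $2e^{-s}$ as $s\to\infty$.

Since $L\ge2N$, we have $r_+/M<1<\psi_+(\frac12)$ and $r_-/M<\frac12<\psi_-(\frac12)$. Hence $s_\pm$ exist, exceed $\frac12$, and satisfy $Me^{-s_\pm}\asymp r_\pm$. In particular, $s_*=\Lambda+O(1)$. The asymptotics of $\psi_\pm$ also give $s_*=\ln(2M/d)+o(1)$ when $M/d\to\infty$.

Fix $0<\varepsilon<\frac18$. By compactness and the same asymptotics, there is $\gamma=\gamma(\varepsilon)\in(0,\frac13)$ with
\begin{equation}\label{eq:ratio}
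\psi_\pm(s+\varepsilon)\le(1-3\gamma)\psi_\pm(s)\qquad(s\ge\tfrac14).
\end{equation}
Let $(x,r,\psi,\sigma)$ denote either $(\underline x,r_-,\psi_-,s_-)$ or $(\overline x,r_+,\psi_+,s_+)$. Then $r\ge d\to\infty$, so $N\to\infty$. With the plus sign for $\underline x$ and the minus sign for $\overline x$,
\begin{equation}\label{eq:profile}
N(P_nx)_i=r\pm\sum_j(q_j-1)(NP_n(i,j)-1).
\end{equation}

\emph{Upper bound.} Put $n_1=\lceil\tau\sigma\rceil$ and $n_0=\lceil\varepsilon\tau\rceil$. Let $P'=E_{n_1+n_0}\cdots E_{n_1+1}$ and $Z=NP'x(n_1)$. By \eqref{eq:profile}, part 3 of Lemma \ref{lem:mean} and \eqref{eq:ratio}, every $i$ satisfies
\[
\E Z_i\ge r-M\psi(\sigma+\varepsilon)-o(r)\ge2\gamma r
\]
far enough along the sequence. The entries of $NP'$ are at most $C_\varepsilon$. So Lemma \ref{lem:decay} gives $\Var Z_i\le C_\varepsilon r$ and $\E\|x(n_1)\|_1\le Cr$.

Fix $B\ge1$. Except with probability $C/B$, we have $\|x(n_1)\|_1\le Br$. Take $J$ nearly equally spaced sites on the ring. By part 3 of Lemma \ref{lem:mean}, each row of $NP'$ is entrywise within $C_\varepsilon/J+o(1)$ of the row of the nearest chosen site. For a large fixed $J=J(\varepsilon,B)$, the corresponding values of $Z$ then differ by at most $\gamma r/2$.

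By Chebyshev's inequality, $Z_i\ge3\gamma r/2$ at all $J$ chosen sites with probability $1-o(1)$. Hence, with probability at least $1-C/B-o(1)$,
\[
P'x(n_1)\ge\frac{\gamma r}N\one,\qquad P'|x(n_1)|\le\frac{C_\varepsilon Br}N\one .
\]
Restart at time $n_1$ and apply part 2 of Lemma \ref{lem:clean} with $n=n_0$. Since $N\delta(n_0)\le C_\varepsilon$, the conditional probability that $x(n_1+3n_0)\not\ge0$ is $O_{\varepsilon,B}(r^{-1/2})=o(1)$. Let $B\to\infty$ and combine the two choices of $x$. We get
\[
\Pr\{T>\tau(s_*+4\varepsilon)\}\to0,
\]
uniformly over initial states.

\emph{Lower bound.} Start from a packed state, and choose the side for which $\sigma=s_*$. Put $n=\lfloor\tau(\sigma-\varepsilon)\rfloor$ and $s=n/\tau$. By \eqref{eq:ratio}, $M\psi(s)\ge(1+3\gamma)r$. Also, $M\max_\varphi|\vartheta_s'(\varphi)|\le CMe^{-s}\le Cr$.

So \eqref{eq:profile} and part 3 of Lemma \ref{lem:mean} provide an arc $I$ of at least $c\gamma N$ sites on which $N(P_nx)_i\le-\gamma r$. Thus $x(n)[I]$ has mean at most $-c\gamma^2r$. By Lemma \ref{lem:decay}, its variance is at most $Cr$. Chebyshev's inequality gives
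\[
\Pr\{T\le n\}\le\Pr\{x(n)[I]\ge0\}\le C/(\gamma^4r)\to0 .
\]

Finally, $s_*=\Lambda+O(1)$, so \eqref{eq:up} and \eqref{eq:low} supply uniform exponential tails. As $\varepsilon$ was arbitrary, $\E(T/\tau-s_*)^+\to0$ uniformly over initial states, and $\E(T/\tau-s_*)^-\to0$ from packed states. This proves the theorem.

\end{document}
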